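\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amssymb,amsmath}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\enf}{\langle\!\langle C\rangle\!\rangle}
\newcommand{\infl}[1]{\langle #1\rangle}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\Val}{\operatorname{Val}}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\gR}{\mathrel{\mathcal{R}}}
\newcommand{\gL}{\mathrel{\mathcal{L}}}
\newcommand{\gJ}{\mathrel{\mathcal{J}}}
\begin{document}

\title{A Preservation Theorem for Linear-Time Specifications under Alternating Approximate Bisimilarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Preservation Theorem for Linear-Time Specifications}
\institute{}
\maketitle

\begin{abstract}
A temporal specification is usually carried from a finite abstraction to an approximately bisimilar control system by inflating its atoms. This paper determines which transfers between discrete-time LTL specifications can be derived in this way, when atoms are regions of a metric space and formulas may be rewritten. A transfer is derivable at some positive precision if and only if it is the composite of two semantically valid transfers, of positive precision, through an LTL formula. The loss of precision is bounded in terms of that formula alone. A continuous analogue of Lyndon's preservation theorem for infinite words follows. For rational semilinear regions, derivability at some precision is decidable. However, no algorithm approximates the best derivable precision within any constant factor, even for scalar observations.
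\end{abstract}

\section{Introduction}\label{sec:intro}

Approximate bisimilarity allows a control system to be replaced by a finite one whose observations are close to its own~\cite{GP07}. For systems with disturbances, Pola and Tabuada~\cite{PT09} combine this notion with the alternating bisimilarity of Alur et al.~\cite{AHKV98}. Since observations are only close, a specification enforced on the abstraction yields a weaker one on the control system. There are two ways to say what the weaker specification is.

The semantic way uses distance between traces: a specification $\varphi$ yields $\gamma$ if every trace near a model of $\varphi$ satisfies $\gamma$. The syntactic way modifies a formula. Zhang and Zhu~\cite{ZZ12} define an inductive relation $H^\varepsilon$ between formulas, in which the second formula of a pair is the first with its atoms loosened by $\varepsilon$. They prove that these pairs characterize alternating approximate bisimilarity of finite branching systems, and they extract a transformation $Tr_\varepsilon$ of linear temporal (LTL) specifications. The same division occurs in monitoring, where Fainekos and Pappas~\cite{FP09} distinguish the robustness degree of a trace from the robust semantics of a formula, which is a lower bound for it.

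The theorem of~\cite{ZZ12} says that the pairs in $H^\varepsilon$ suffice to tell systems apart. It does not say which valid transfers of specifications they account for. A given formula may behave badly under loosening: if $p$ is a half-line, the tautology $p\vee\neg p$ has robust value zero at its endpoint. The real question is whether a better formula exists.

Questions of this kind are answered by preservation theorems; see Barwise and van Benthem~\cite{BB99} for entailment along a relation. Lyndon~\cite{Lyn59} proves that monotone first-order properties have positive definitions, and D'Agostino and Hollenberg~\cite{DH00} prove the same for the $\mu$-calculus. The results closest to our setting are negative. Lyndon's theorem fails on finite structures~\cite{AG87}. Kuperberg~\cite{Kup23} shows that it already fails on finite words, and that positive definability of regular languages is undecidable. Both facts carry over to LTL on finite words~\cite{KM24}. Godefroid and Huth~\cite{GH05} find a similar failure of optimal rewriting in three-valued temporal logic.

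We show that metric loosening does have a preservation theorem. Write $\varphi\models_\varepsilon\gamma$ if the transfer from $\varphi$ to $\gamma$ is valid at precision $\varepsilon$, and $\varphi\vdash_\varepsilon\gamma$ if it follows from a pair in $H^\varepsilon$. For LTL formulas over regions of an arbitrary metric space, Theorem~\ref{th:main} gives
\[
\varphi\vdash_\varepsilon\gamma\text{ for some }\varepsilon>0
\iff
\varphi\models_\delta\chi\models_\delta\gamma\text{ for some }\delta>0\text{ and LTL formula }\chi .
\]
One can take $\varepsilon=\delta/3^{D}$, where $D$ depends only on $\chi$. A single valid transfer is not enough. The proof follows the ideal structure of an aperiodic semigroup, as in Sch\"utzenberger's theorem~\cite{Sch65}. The new difficulty is that a trace may have infinitely many observations on the boundaries of regions. A formula that survives loosening can neither read them nor guess their values.

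When regions are rational semilinear sets, this characterization makes derivability at some precision decidable (Theorem~\ref{th:dec}). The best derivable precision, on the other hand, cannot be approximated within any constant factor, even for observations in an interval (Theorem~\ref{th:undec}). The latter result adapts Kuperberg's reduction so that it produces an arbitrarily large gap. Throughout, time is discrete and the specifications being transferred are linear-time, although derivations may use all of $H^\varepsilon$.

Section~\ref{sec:pre} fixes the systems and the logic. Section~\ref{sec:transfer} describes the two kinds of transfer in terms of words. Section~\ref{sec:main} proves the preservation theorem, and Section~\ref{sec:precision} treats the algorithmic questions. Section~\ref{sec:control} applies the theorem to control, and Section~\ref{sec:conclusion} closes with two open problems.

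\section{Preliminaries}\label{sec:pre}

Fix a metric space $(\PP,d)$ of observations. Positions of words are numbered from $0$, and $\sigma[x,y)$ is the factor of $\sigma$ at positions $x,\dots,y-1$. For words of equal length, finite or infinite, put $d(\sigma,\sigma')=\sup_x d(\sigma[x],\sigma'[x])$. A \emph{region} is a subset $p\subseteq\PP$, and
\[
\infl\varepsilon p\triangleq\{a\in\PP: d(a,b)\le\varepsilon\text{ for some }b\in p\}.
\]
Precisions $\varepsilon,\delta$ are always positive. We shall use the inclusions
\begin{equation}\label{eq:regions}
\infl\varepsilon\infl\delta p\subseteq\infl{\varepsilon+\delta}p,
\qquad
\infl\varepsilon(\PP\setminus\infl\varepsilon p)\subseteq\PP\setminus p .
\end{equation}

\subsection{Alternating transition systems}

\begin{definition}[\cite{PT09,ZZ12}]
A system $T=(Q,A,B,\to,\PP,\Pi)$ has states $Q$, nonempty sets $A$ and $B$ of control and disturbance labels, transitions $q\xrightarrow{a,b}q'$, and observations $\Pi:Q\to\PP$. Each triple $(q,a,b)$ has at least one successor.

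A relation $R$ between the states of $T_1$ and $T_2$ is an alternating $\varepsilon$-approximate bisimulation if, whenever $q_1Rq_2$,

(1) $d(\Pi_1(q_1),\Pi_2(q_2))\le\varepsilon$;

(2) for each $a_1$ there is $a_2$ such that each transition $q_2\xrightarrow{a_2,b_2}q_2'$ is matched by some $q_1\xrightarrow{a_1,b_1}q_1'$ with $q_1'Rq_2'$;

(3) the same holds with the roles of $T_1$ and $T_2$ exchanged.

\noindent We write $q_1\sim_\varepsilon q_2$ if some such relation contains $(q_1,q_2)$.
\end{definition}

A strategy is a map $Q^+\to A$. Its outcomes from $q$ are the infinite paths from $q$ that use its control labels and arbitrary disturbances. The trace of a path is its sequence of observations.

\subsection{The logic and the relations $H^\varepsilon$ and $E^\varepsilon$}

State formulas are built from regions and formulas $\enf\psi$ by $\neg$ and $\wedge$. Path formulas $\psi$ are built from state formulas by $\neg,\wedge,\mathbf X,\mathbf U$. A region $p$ holds at $q$ if $\Pi(q)\in p$. The formula $\enf\psi$ holds at $q$ if all outcomes from $q$ of some strategy satisfy $\psi$; we then say that $q$ \emph{enforces} $\psi$. LTL formulas are the path formulas without $\enf$. They are evaluated on $\PP^\omega$, and $\varphi\models\gamma$ denotes entailment there.

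In~\cite{ZZ12} the atoms are the points of a finite space, so that every region is a disjunction of atoms. Apart from allowing regions, the next definition is theirs, for the coalition consisting of the controller.

\begin{definition}
$H^\varepsilon$ and $E^\varepsilon$ are the least relations on state formulas and on path formulas, respectively, such that

(1) $(p,\infl\varepsilon p)\in H^\varepsilon$ for every region $p$, and $H^\varepsilon\subseteq E^\varepsilon$;

(2) both are closed under $(\alpha,\beta)\mapsto(\neg\beta,\neg\alpha)$ and under componentwise $\wedge$;

(3) $E^\varepsilon$ is closed under componentwise $\mathbf X$ and $\mathbf U$;

(4) $(\alpha,\beta)\in E^\varepsilon$ implies $(\enf\alpha,\enf\beta)\in H^\varepsilon$.
\end{definition}

An LTL formula is \emph{positive} if it is built from regions by $\wedge,\vee,\mathbf X,\mathbf U$ and the dual $\mathbf R$ of $\mathbf U$. The constants $\top,\bot$ are the regions $\PP,\emptyset$. We also use first-order formulas over positions, with the order $<$ and with regions as unary predicates. Such a formula is positive if no region occurs under a negation.

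For positive $\theta$ of either kind, $Tr_\varepsilon(\theta)$ replaces every region $p$ by $\infl\varepsilon p$. When $\varepsilon$ is fixed, $\theta^{+j}$ denotes the result of applying $Tr_\varepsilon$ exactly $j$ times. Thus $\theta^{+i}$ implies $\theta^{+j}$ for $i\le j$. Let $\overline\theta$ be the positive formula equivalent to $\neg\theta$ that is obtained by pushing the negation inwards and complementing the regions. By~\eqref{eq:regions},
\begin{equation}\label{eq:neg}
\bigl(\overline{\theta^{+j}}\bigr)^{+i}\ \text{ implies }\ \neg\,\theta^{+(j-i)}\qquad(0\le i\le j).
\end{equation}

\section{Valid and derivable transfers}\label{sec:transfer}

\begin{definition}
Let $\varphi$ and $\gamma$ be LTL formulas.

(1) $\varphi\models_\varepsilon\gamma$ if, for all systems and all states $q_1\sim_\varepsilon q_2$, the state $q_2$ enforces $\gamma$ whenever $q_1$ enforces $\varphi$.

(2) $\varphi\vdash_\varepsilon\gamma$ if there is $(\alpha,\beta)\in H^\varepsilon$ such that $\enf\varphi\to\alpha$ and $\beta\to\enf\gamma$ hold at all states of all systems.
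\end{definition}

Both notions can be expressed without systems. Let $N_\varepsilon(\varphi)$ be the set of words at distance at most $\varepsilon$ from some model of $\varphi$.

\begin{lemma}\label{lem:words}
(1) $\varphi\models_\varepsilon\gamma$ if and only if every word in $N_\varepsilon(\varphi)$ satisfies $\gamma$.

(2) $\varphi\vdash_\varepsilon\gamma$ if and only if $\varphi\models\theta$ and $Tr_\varepsilon(\theta)\models\gamma$ for some positive LTL formula $\theta$.
\end{lemma}

\begin{proof}
For $\sigma\in\PP^\omega$, let $T_\sigma$ be the system consisting of one infinite path with trace $\sigma$.

(1) If $d(\sigma,\sigma')\le\varepsilon$, the initial states of $T_\sigma$ and $T_{\sigma'}$ are related by $\sim_\varepsilon$. This proves necessity. For sufficiency, let $q_1\sim_\varepsilon q_2$ and let $F$ enforce $\varphi$ from $q_1$. The controller of $T_2$ maintains a history of $T_1$ that follows $F$ and is related, state by state, to its own history. Clause (2) of the bisimulation supplies its next label and extends the simulated history. Hence all its outcomes have traces in $N_\varepsilon(\varphi)$.

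(2) (From left to right) On the systems $T_\sigma$ the quantifier $\enf$ has no effect. Erasing it gives a pair $(\alpha,\beta)\in E^\varepsilon$ of LTL formulas with $\varphi\models\alpha$ and $\beta\models\gamma$. After negations are pushed inwards, $\alpha$ and $\beta$ have the same shape. Corresponding literals are $(p,\infl\varepsilon p)$ or $(\neg\infl\varepsilon p,\neg p)$. Regard the literals of $\alpha$ as regions. This gives a positive $\theta$, and $Tr_\varepsilon(\theta)\models\beta$ by~\eqref{eq:regions}.

(From right to left) When $\vee$ and $\mathbf R$ are expanded by duality, the pair $(\theta,Tr_\varepsilon(\theta))$ is in $E^\varepsilon$. Prefix both formulas by $\enf$.
\qed\end{proof}

In particular, both relations persist when $\varepsilon$ is decreased. Also, $\theta\models_\varepsilon Tr_\varepsilon(\theta)$ for positive $\theta$, so derivable transfers are valid.

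It is easier to construct $\theta$ in first-order logic, and for this we need a positive form of Kamp's theorem. Kuperberg and Moreau~\cite{KM24} give one for finite words. We include a proof for infinite words, using the interval normal forms of~\cite{GPSS80,Rab14}.

\begin{lemma}\label{lem:kamp}
Every positive first-order sentence is equivalent to a positive LTL formula over the same predicate symbols, under all interpretations of these symbols on infinite words. Hence $\theta$ in Lemma~\ref{lem:words}(2) may be a positive first-order sentence.
\end{lemma}

\begin{proof}
Call an LTL formula negative if it is the negation of a positive one. Up to equivalence, formulas of either sign include $\top,\bot$ and are closed under $\wedge,\vee,\mathbf X,\mathbf U$.

A \emph{monomial} is a finite product of factors $\theta$ or $\theta^*$, where the $\theta$ are LTL formulas. An interval $[x,y)$ matches it if the interval can be cut into consecutive parts, one for each factor. The part for $\theta$ is one position satisfying $\theta$, and the part for $\theta^*$ consists of any number of such positions. Formulas are evaluated in the whole infinite word. A \emph{polynomial} is a finite union of monomials. It has a given sign if all its formulas do.

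Polynomials of one sign are closed under union, product and intersection; for intersection, superimpose the two cuttings. Put $\langle\theta\rangle\eta=\theta\wedge\mathbf X\eta$ and $\langle\theta^*\rangle\eta=\theta\,\mathbf U\,\eta$, and extend this to monomials by composition. Then $\langle f\rangle\eta$ holds at $x$ exactly when some $[x,y)$ matches $f$ and $\eta$ holds at $y$.

\smallskip\noindent\textbf{Claim 1} If a monomial $f$ has one sign, the complement of $f\top^*$ is a polynomial of the other sign.

Let $f=f_1\cdots f_n$, let $i_1<\dots<i_r$ be the indices of its unstarred factors, and put $\eta_i=\langle f_i\cdots f_n\rangle\top$. If $r=0$, the complement is empty. Otherwise $[x,y)$ matches $f\top^*$ if and only if $\eta_1$ holds at $x$ and there are $x\le x_1<\dots<x_r<y$ with $\eta_{i_j}$ true at $x_j$.

Necessity is clear. For sufficiency, suppose that we have matched the factors up to $f_{i_{j-1}}$, with $i_0=0$, and stand at a position $z\le x_j$ satisfying $\eta_{i_{j-1}+1}$. Follow a match of the remaining factors through the starred factors preceding $f_{i_j}$, and cut it short if it reaches $x_j$. We arrive at a position $z'\le x_j$ satisfying $\eta_{i_j}$, and continue from $z'+1$. The starred factors after $f_{i_r}$ receive empty parts.

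The complement is therefore the union of $(\neg\eta_1)\top^*$ and the monomials
\[
(\neg\eta_{i_1})^*\,\top\,(\neg\eta_{i_2})^*\,\top\cdots\top\,(\neg\eta_{i_j})^*\qquad(1\le j\le r).
\]

\noindent\textbf{Claim 2} The complement of a polynomial of one sign is a polynomial of the other sign.

It suffices to treat monomials, by induction on the number of factors. The complement of the empty product is $\top\top^*$. The complement of $f\theta$ consists of the empty intervals, $\top^*(\neg\theta)$, and the complement of $f$ followed by $\top$.

An interval $[x,y)$ fails $f\theta^*$ exactly when some $w\in[x,y]$ has two properties. First, $[x,w)$ is empty or matches $\top^*(\neg\theta)$. Second, no $[x,z)$ with $w\le z\le y$ matches $f$. Consider the ways of splitting $f$ into $f'$ and $f''$, either between factors or inside a starred factor, which then occurs in both. The second property says that, for each splitting, $[x,w)$ fails $f'$ or $[w,y)$ fails $f''\top^*$. As $f'$ is no longer than $f$, the induction hypothesis, Claim~1 and distributivity prove the claim.

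\smallskip
For variables $0=x_0\le x_1\le\dots\le x_n$, consider finite disjunctions of conditions of the following form: each $[x_{i-1},x_i)$ matches a given polynomial, and a given LTL formula holds at $x_n$. Predicates have positive forms of this kind, and order conditions have forms of both signs. The forms of one sign are closed under $\wedge$ and $\vee$. Negation changes the sign, by Claim~2. To apply $\exists$, distinguish the possible places of the quantified variable. Then multiply two polynomials, or use $\langle f\rangle\eta$ if the variable is last. Since $\forall=\neg\exists\neg$, every positive formula has a positive form. The case $n=0$ is the lemma.
\qed\end{proof}

Finally, we adapt the game for positive logic from~\cite{Sto95,Kup23}. In each of $k$ rounds, Spoiler chooses a position in one of two words $u,v$, and Duplicator answers in the other. Duplicator wins if the chosen positions are ordered alike in both words and paired letters are at distance at most $\varepsilon$. We write $u\approx^\varepsilon_k v$ if she has a winning strategy. This relation is compatible with concatenation.

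\begin{lemma}\label{lem:game}
If $\varphi\vdash_\varepsilon\gamma$, there is $k$ such that no $\sigma\models\varphi$ and $\sigma'\models\neg\gamma$ satisfy $\sigma\approx_k^\varepsilon\sigma'$. The converse holds if the models of $\varphi$ use only letters from one finite set.
\end{lemma}

\begin{proof}
Let $\theta$ be a positive sentence of quantifier rank $k$. The usual induction on formulas shows that $\sigma\models\theta$ and $\sigma\approx_k^\varepsilon\sigma'$ imply $\sigma'\models Tr_\varepsilon(\theta)$. This gives the first assertion.

For the converse, let $\sigma\models\varphi$. For a tuple $\bar x$ of positions, let $\theta^0_{\bar x}$ describe their order and their letters, using singleton regions. Put
\[
\theta^{j+1}_{\bar x}=\bigwedge_{y}\exists v\,\theta^j_{\bar xy}\ \wedge\ \forall v\bigvee_y\theta^j_{\bar xy}.
\]
For the empty tuple we obtain a positive sentence $\theta^k$ true in $\sigma$, and $Tr_\varepsilon(\theta^k)$ holds in $\sigma'$ exactly when $\sigma\approx_k^\varepsilon\sigma'$. Up to repetitions there are finitely many such sentences. Take their disjunction and apply Lemma~\ref{lem:kamp}.
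\qed\end{proof}

\section{Characterization of derivable transfers}\label{sec:main}

Fix an LTL formula $\chi$. One can compute a finite aperiodic semigroup $M$ and a surjective morphism $h:\PP^+\to M$ with two properties (see~\cite{DG08}). The value of a letter depends only on the atoms of $\chi$ that contain it. Moreover, if $h(u_i)=h(v_i)$ for all $i$, then $u_0u_1\cdots$ and $v_0v_1\cdots$ agree on $\chi$. Let $M^1$ be $M$ with a new identity $1$, the value of the empty word.

Recall Green's relations: $a\gR b$, $a\gL b$ and $a\gJ b$ mean that $a$ and $b$ generate the same right, left and two-sided ideal, respectively. We use three standard facts~\cite{PP04}. The relation $\gR$ is preserved by left multiplication, and $\gL$ by right multiplication. In a finite semigroup, $ab\gJ a$ implies $ab\gR a$, and $ab\gJ b$ implies $ab\gL b$. In an aperiodic one, $a\gR b$ and $a\gL b$ together imply $a=b$.

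The \emph{depth} $\dep(m)$ of $m\in M$ is the largest number of terms in a strictly decreasing chain of principal two-sided ideals of $M$ that ends with the ideal of $m$. Put $\dep(1)=0$, and let $D=D(\chi)$ be the largest depth. A product is at least as deep as each of its factors, and it is $\gJ$-equivalent to any factor of the same depth.

\begin{definition}
A \emph{$k$-chain}, for $k\ge1$, is a sequence $a_0,g_1,a_1,g_2,\dots$ in $M^1$, infinite or ending with some $a_r$, in which all $a_i$ and all $a_{i-1}g_ia_i$ have depth $k$. An infinite word has \emph{type} $(g,a)$ if it consists of a prefix of value $g$ followed by factors whose values form an infinite chain starting with $a$.
\end{definition}

The next lemma says that only the ends of a chain matter. This is what will allow a formula to ignore the observations it cannot read.

\begin{lemma}\label{lem:chain}
(1) The product of a $k$-chain $a_0,\dots,a_r$ is the unique $c\in M$ with $c\gR a_0$ and $c\gL a_r$.

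(2) Two words of the same type agree on $\chi$.
\end{lemma}

\begin{proof}
(1) Equality of depths gives $a_{i-1}g_ia_i\gR a_{i-1}$. Multiplying on the left and using induction, we find that the product is $\gR$-equivalent to $a_0$. The argument for $\gL$ is symmetric, and uniqueness follows from aperiodicity.

(2) Take a word of type $(g,a)$. Colour each pair $i<j$ by the product $a_ig_{i+1}\cdots a_{j-1}g_j$, which is $\gR$-equivalent to $a_i$ by (1). By Ramsey's theorem, the word has a factorization with values $gs,e,e,\dots$, where $e^2=e$, $se=s$, $s\gR a$ and $e\gJ a$. It follows that $s\gL e$. Obtain $t$ and $f$ in the same way from a second word of this type.

Since $s\gR t$, we have $t=sb$ and $s=tc$ for some $b,c\in M^1$. We may replace $b$ by $ebf$ and $c$ by $fce$. From $sbc=s$ and $e\in M^1s$ we get $bc=ebc=e$. Likewise $cb=f$. A word with a factorization of values $gs,b,c,b,c,\dots$ can thus be grouped as $gs,e,e,\dots$ and as $gt,f,f,\dots$. It agrees with both words on $\chi$.
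\qed\end{proof}

Now fix $\varepsilon$, and put $\delta=3^D\varepsilon$ and $s_k=3^{D-k}$. For $\sigma\in\PP^\omega$ and $x\le y$, let
\[
\Val(x,y)\triangleq\{h(u): |u|=y-x,\ d(u,\sigma[x,y))\le\delta\}.
\]
Then $\Val(x,x)=\{1\}$ and $\Val(x,y)\Val(y,z)\subseteq\Val(x,z)$. Membership in these sets need not be first-order definable. We shall only certify some member of each, in a way that survives loosening.

\begin{lemma}\label{lem:eval}
For $0\le k\le D$ there are positive first-order formulas $\theta_{k,m}(x,y)$, $m\in M^1$, such that in every $\sigma\in\PP^\omega$:

$(a_k)$ $\theta_{k,m}^{+s_k}(x,y)$ implies $x\le y$ and $m\in\Val(x,y)$;

$(b_k)$ every interval $[x,y)$ either satisfies some $\theta_{k,m}$, or has a subinterval satisfying some $\theta_{k,m}$ with $\dep(m)>k$.
\end{lemma}

\begin{proof}
Let $\theta_{0,1}$ say that $x=y$. For $m\in M$, let $\theta_{0,m}$ say that $y=x+1$ and that the letter at $x$ lies in $\{a\in\PP:h(a)=m\}$. Then $(a_0)$ holds because $s_0\varepsilon=\delta$, and $(b_0)$ holds because letters have positive depth.

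Let $k\ge1$ and $s=s_k$, so that $s_{k-1}=3s$. For $0\le j\le3s$, a \emph{$j$-piece of value $m$} is an interval satisfying $\theta_{k-1,m}^{+j}$. Pieces are always taken together with a value. By $(a_{k-1})$, this value belongs to the set $\Val$ of the interval. A piece is \emph{heavy} if its value has depth at least $k$. Heavy pieces are nonempty, and empty intervals are $0$-pieces of value $1$.

\smallskip\noindent\textbf{Claim 1} Every interval can be cut into $0$-pieces with values $g_0,a_1,g_1,\dots,a_r,g_r$, where $r\ge0$ and the pieces of value $a_i$ are heavy.

Choose a maximal family of disjoint heavy $0$-pieces in the interval. The gaps contain no heavy $0$-piece, so they are $0$-pieces by $(b_{k-1})$.

\smallskip
We define three positive formulas from the $\theta_{k-1,m}$.

$\bullet$ $\tau_{k,m}(x,y)$ says that $[x,y)$ is the concatenation of three $0$-pieces whose values have product $m$.

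$\bullet$ $\beta_k(x,y)$ says that some subinterval of $[x,y)$ satisfies some $\tau_{k,m}$ with $\dep(m)>k$.

$\bullet$ $\lambda_{k,m}(x,y)$ says that there are $x\le x_1\le x_2\le y_2\le y_1\le y$ such that
\[
[x,x_1),\quad[x_1,x_2),\quad[y_2,y_1),\quad[y_1,y)
\]
are $0$-pieces with values $g,a,b,g'$, where $a$ and $b$ have depth at least $k$, and $m=gcg'$ for some $c$ with $c\gR a$ and $c\gL b$. Nothing is required of $[x_2,y_2)$.

\smallskip\noindent\textbf{Claim 2} Suppose that $\beta_k^{+j}(x,y)$ fails. If consecutive $j$-pieces inside $[x,y)$ have values $a_0,g_1,\dots,a_r$, and those of value $a_i$ are heavy, then these values form a $k$-chain.

Each $a_i$ and each $a_{i-1}g_ia_i$ has depth at least $k$. Each is the product of the values of three consecutive $j$-pieces, some possibly empty. Since $\beta_k^{+j}(x,y)$ fails, its depth is at most $k$.

\smallskip
Now set
\[
\theta_{k,m}\triangleq\tau_{k,m}^{+2s}\ \vee\ \Bigl(\lambda_{k,m}\wedge\overline{\beta_k^{+2s}}\Bigr).
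\]

$(a_k)$ Suppose that $\theta_{k,m}^{+s}(x,y)$ holds. If $\tau_{k,m}^{+3s}(x,y)$ holds, apply $(a_{k-1})$ to its three pieces. Otherwise $\lambda_{k,m}^{+s}(x,y)$ holds, and $\beta_k^{+s}(x,y)$ fails by~\eqref{eq:neg}. Cut $[x_2,y_2)$ as in Claim~1. Then $[x_1,y_1)$ is a concatenation of $s$-pieces, and by Claim~2 their values form a $k$-chain from $a$ to $b$. Its product is $c$, by Lemma~\ref{lem:chain}(1). Hence $m=gcg'\in\Val(x,y)$.

$(b_k)$ If $\beta_k^{+2s}(x,y)$ holds, the first disjunct of $\theta_{k,m}$ gives the second alternative. Otherwise cut $[x,y)$ as in Claim~1. If $r\le1$, some $\tau_{k,m}(x,y)$ holds. If $r\ge2$, the values $a_1,g_1,\dots,a_r$ form a $k$-chain, so their product $c$ satisfies $c\gR a_1$ and $c\gL a_r$. Then the second disjunct holds for $m=g_0cg_r$.
\qed\end{proof}

As no element has depth above $D$, every interval satisfies some $\theta_{D,m}$. We next pass from intervals to whole traces.

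\begin{proposition}\label{pro:sandwich}
Let $\chi$ be an LTL formula and $\delta=3^{D(\chi)}\varepsilon$. There is a positive LTL formula $\alpha$ such that, for all $\sigma\in\PP^\omega$,

(1) if every word within $\delta$ of $\sigma$ satisfies $\chi$, then $\sigma\models\alpha$;

(2) if $\sigma\models Tr_\varepsilon(\alpha)$, then some word within $\delta$ of $\sigma$ satisfies $\chi$.
\end{proposition}

\begin{proof}
For $1\le k\le D$, let $\iota_k$ be the positive sentence saying that intervals satisfying some $\theta_{k-1,m}$ with $\dep(m)\ge k$ begin arbitrarily late. For $g\in M^1$ and $a\in M$ of depth $k$, put
\[
\omega_{g,a}\triangleq\iota_k\wedge\exists x\,\exists x'\Bigl(\theta_{D,g}(0,x)\wedge\theta_{k-1,a}(x,x')\wedge\forall y\ \overline{\beta_k^{+2}}(x,y)\Bigr).
\]
Below, pieces and claims refer to step $k$ of the proof of Lemma~\ref{lem:eval}.

We first show that every $\sigma$ satisfies some $\omega_{g,a}$. The sentence $\iota_1$ always holds, so let $k$ be largest with $\sigma\models\iota_k$. Suppose that for every $x$ some $\beta_k^{+2}(x,y)$ holds. Then arbitrarily late intervals satisfy some $\tau_{k,m}^{+2}$ with $\dep(m)>k$, and hence $\theta_{k,m}$. Thus $k<D$ and $\iota_{k+1}$ holds, a contradiction. So for all large $x$, the formula $\beta_k^{+2}(x,y)$ fails for every $y$. Choose a heavy $0$-piece $[x,x')$ starting at such an $x$. Its value $a$ has depth exactly $k$, and $(b_D)$ supplies $g$.

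Next we show that, if $\sigma\models\omega_{g,a}^{+1}$, some word within $\delta$ of $\sigma$ has type $(g,a)$. Let $x,x'$ be witnesses. By $(a_D)$ we have $g\in\Val(0,x)$, and by~\eqref{eq:neg} the formula $\beta_k^{+1}(x,y)$ fails for all $y$. By $\iota_k^{+1}$, there are infinitely many disjoint heavy $1$-pieces after $x'$. Cut the gaps before and between them as in Claim~1. By Claim~2, the suffix from $x$ is now cut into $1$-pieces whose values form an infinite $k$-chain starting with $a$. Replace the prefix and each piece by a word within $\delta$ that has the required value.

Let $\alpha$ be the disjunction of those $\omega_{g,a}$ for which some model of $\chi$ has type $(g,a)$, translated by Lemma~\ref{lem:kamp}. For (1), take any $\omega_{g,a}$ true in $\sigma$. Some word within $\delta$ of $\sigma$ has type $(g,a)$, and it satisfies $\chi$. So $\omega_{g,a}$ is a disjunct of $\alpha$. For (2), some word within $\delta$ of $\sigma$ shares a type with a model of $\chi$, and Lemma~\ref{lem:chain}(2) applies.
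\qed\end{proof}

The preservation theorem follows.

\begin{theorem}\label{th:main}
Let $\varphi$ and $\gamma$ be LTL formulas over regions of a metric space.

(1) If $\varphi\models_\delta\chi$ and $\chi\models_\delta\gamma$ for an LTL formula $\chi$, then $\varphi\vdash_\varepsilon\gamma$ for $\varepsilon=\delta/3^{D(\chi)}$.

(2) If $\varphi\vdash_{2\delta}\gamma$, then $\varphi\models_\delta\chi$ and $\chi\models_\delta\gamma$ for some LTL formula $\chi$.
\end{theorem}

\begin{proof}
We use Lemma~\ref{lem:words} throughout. For (1), the formula $\alpha$ of Proposition~\ref{pro:sandwich} satisfies $\varphi\models\alpha$ and $Tr_\varepsilon(\alpha)\models\gamma$. For (2), let $\theta$ be positive with $\varphi\models\theta$ and $Tr_{2\delta}(\theta)\models\gamma$. Take $\chi=Tr_\delta(\theta)$ and use~\eqref{eq:regions}.
\qed\end{proof}

The intermediate formula cannot be dispensed with.

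\begin{example}
Let $\PP=[0,4]$, and take the regions $a=[0,1)$, $b=\{1\}$ and $c=\{3\}$. The languages $(ab)^*c^\omega$ and $b(ab)^*c^\omega$ are LTL-definable. Let $\varphi$ define the first and $\neg\gamma$ the second. Their words are at distance at least $2$, so $\varphi\models_1\gamma$. If $\varphi\models_\delta\chi\models_\delta\gamma$, then $\chi$ holds on $1^n3^\omega$ exactly for even $n$, which is impossible in LTL. Hence $\varphi\vdash_\varepsilon\gamma$ for no $\varepsilon$.
\end{example}

Proposition~\ref{pro:sandwich} also identifies the expressive power of the robust semantics. A \emph{real-valued formula} is a positive LTL formula whose atoms are Lipschitz functions $\PP\to[0,1]$. It is evaluated by reading conjunction and universal quantification over positions as infimum, and their duals as supremum. The following is the continuous analogue of Lyndon's theorem.

\begin{corollary}\label{cor:cont}
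A function $f:\PP^\omega\to[0,1]$ is a uniform limit of real-valued formulas if and only if

(1) $f$ is uniformly continuous for $d$, and

(2) for all $r<r'$, some LTL formula holds where $f\ge r'$ and fails where $f\le r$.
\end{corollary}

\begin{proof}
(From left to right) A real-valued formula $t$ is Lipschitz. Replacing each atom $p$ by the region $\{p>c\}$ gives a formula that holds where $t>c$ and fails where $t<c$. Conditions (1) and (2) therefore hold for uniform limits.

(From right to left) Fix $n$. Choose $\delta$ so that $f$ differs by at most $1/(3n)$ on words within $\delta$ of each other. For $0\le i<n$, let $\chi_i$ hold where $nf\ge i+\frac23$ and fail where $nf\le i+\frac13$. Proposition~\ref{pro:sandwich} gives $\alpha_i$ and $\varepsilon_i$ such that $nf\ge i+1$ implies $\alpha_i$, and $Tr_{\varepsilon_i}(\alpha_i)$ implies $nf>i$.

Replace each region $p$ of $\alpha_i$ by $\max\{0,1-d(\cdot,p)/\varepsilon_i\}$, with $d(\cdot,\emptyset)=\infty$. The resulting formula $t_i$ equals $1$ where $\alpha_i$ holds, and $0$ where $Tr_{\varepsilon_i}(\alpha_i)$ fails. So $\max_i\min\{(i+1)/n,t_i\}$ is within $1/n$ of $f$.
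\qed\end{proof}

\section{Decidability and the loss of precision}\label{sec:precision}

\subsection{Derivability at some precision}

Call a subset of $\mathbb R^n$ \emph{semilinear} if it is defined by a Boolean combination of linear inequalities with rational coefficients.

\begin{theorem}\label{th:dec}
Given a semilinear $\PP\subseteq\mathbb R^n$ with the maximum metric, and LTL formulas $\varphi,\gamma$ over semilinear regions, it is decidable whether $\varphi\vdash_\varepsilon\gamma$ for some $\varepsilon>0$. If so, a rational such $\varepsilon$ can be computed.
\end{theorem}

\begin{proof}
Let $Z_1,\dots,Z_l$ be the cells of the partition of $\PP$ generated by the atoms of $\varphi$ and $\gamma$. Give $a\in\PP$ the colour $c_\delta(a)=\{i:a\in\infl\delta Z_i\}$. By quantifier elimination for linear real arithmetic, the set of $\delta$ at which a given colour occurs is a computable finite union of rational intervals. So we can compute a rational $\delta_0$ such that the set $\Gamma$ of occurring colours is the same for all $\delta\le\delta_0$.

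Let $L_\varphi\subseteq\Gamma^\omega$ consist of the sequences from which one can select, one index per position, a sequence of cells satisfying $\varphi$. Define $L_{\neg\gamma}$ likewise. These languages are effectively $\omega$-regular. For $\delta\le\delta_0$, their inverse images under $c_\delta$ are $N_\delta(\varphi)$ and $N_\delta(\neg\gamma)$.

Now $\varphi\models_\delta\chi\models_\delta\gamma$ means that $\chi$ holds on $N_\delta(\varphi)$ and fails on $N_\delta(\neg\gamma)$. For $\delta\le\delta_0$, such a $\chi$ exists exactly when a first-order language separates $L_\varphi$ from $L_{\neg\gamma}$. Indeed, a separator can be pulled back along $c_\delta$, and $\chi$ can be restricted to one representative of each colour. By Theorem~\ref{th:main}, derivability at some precision is equivalent to this separability.

First-order separability of $\omega$-regular languages is decidable, by Place and Zeitoun~\cite{PZ16}. If the answer is positive, find a separator by enumeration, pull it back along $c_{\delta_0}$ to a formula $\chi$, and return $\delta_0/3^{D(\chi)}$.
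\qed\end{proof}

\subsection{The best precision}

Precision is lost because a loosened formula cannot detect a delay of one step in a slowly varying signal. The argument is that of~\cite[Lemma~4.4]{Kup23}.

\begin{lemma}\label{lem:slip}
Let $N\ge2^k$, and let $B_0,\dots,B_{N+1}$ be finite words of equal length with $d(B_i,B_{i+1})\le\varepsilon$. Then $B_0\cdots B_N\approx_k^\varepsilon B_0\cdots B_{N+1}$.
\end{lemma}

\begin{proof}
Duplicator copies offsets within the $B_i$, so we need only pair indices. With $j$ rounds left, she keeps an unplayed interval $[l,r]$ of at least $2^j-1$ indices in the first word, opposite $[l,r+1]$ in the second. She pairs $i$ with $i$ to the left of it, and $i$ with $i+1$ to the right. She answers a move inside by the rule that preserves the larger side. This leaves at least $2^{j-1}-1$ indices.
\qed\end{proof}

\begin{example}\label{ex:tube}
Let $\PP$ be the circle $\mathbb R/\mathbb Z$, let $n$ be even, and consider the reference signal $\rho[t]=t/n$. Let $\varphi$ define $\{\rho\}$, and let $\gamma$ say that $d(\sigma,\rho)\le1/8$.

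The property $\gamma$ is LTL-definable. It is checked by an automaton with states $\mathbb Z_n$ and a sink, which moves from $t$ to $t+1$ on letters within $1/8$ of $t/n$. If a word induced a nontrivial cycle, its first letter could be read from all states in a coset of a nontrivial subgroup of $\mathbb Z_n$. But such a coset contains two states at cyclic distance at least $n/3$. So the automaton is counter-free, and definability follows~\cite{DG08}.

Clearly $\varphi\models_{1/8}\gamma$. Let $u$ be a long prefix of $\rho$ made of whole periods, and let $v$ be $u$ followed by the letter $0$. By Lemma~\ref{lem:slip}, $\rho=u^{n/2}\rho\approx_k^{1/n}v^{n/2}\rho$. The last word is eventually half a period late, so it violates $\gamma$. By Lemma~\ref{lem:game}, $\varphi\nvdash_{1/n}\gamma$. Thus a tracking specification can lose an arbitrarily large factor, however it is written.
\end{example}

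Whether such a loss occurs is undecidable.

\begin{theorem}\label{th:undec}
Let $\PP=[0,4]$ and fix an integer $K\ge3$. Consider triples of LTL formulas over semilinear regions such that $\varphi\models_{1/5}\chi\models_{1/5}\gamma$. No algorithm distinguishes the triples with $\varphi\vdash_{2/5}\gamma$ from those with $\varphi\nvdash_{1/K}\gamma$.

Consequently, no algorithm approximates $\sup\{\varepsilon\le1:\varphi\vdash_\varepsilon\gamma\}$ within a constant factor, even when this number is known to be positive.
\end{theorem}

Like Kuperberg~\cite{Kup23}, we superimpose consecutive configurations of a computation and use their remaining running time as a potential. In our encoding a step is spread over $K$ blocks. Spoiler must therefore win although Duplicator may shift by many blocks in either direction.

\begin{proof}
Let $\Sigma$ be a finite set with a partial binary operation $\oplus$. A \emph{row} is a word $w=w_1\cdots w_l\,\square^{n-l}$ with $l\ge1$ and $w_i\in\Sigma$, where $\square$ is a blank. If $l\ge2$ and the products exist, put
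\[
G(w)=(w_1\oplus w_2)\cdots(w_{l-1}\oplus w_l)\,\square^{n-l+1}.
\]
The height $\hgt(w)$ is the largest $j$ for which $G^j(w)$ is defined.

It is undecidable whether heights are bounded. Indeed, Kari~\cite{Kar92} proves that tiling the plane is undecidable for sets of Wang tiles in which the north and west colours determine the tile. Let $a\oplus b$ be the tile that fits with $a$ on its west and $b$ on its north. Heights are then unbounded exactly when arbitrarily large triangles can be tiled. By compactness, this means that the plane can be tiled.

\smallskip\noindent\emph{The encoding.}
Let $\Lambda=\mathbb Z_3\times(\Sigma\cup\{\square\})$, with unit vectors $e_{j,a}$. We call the coordinates $(j,\cdot)$ \emph{track} $j$. A vector $v\in[0,1]^\Lambda$ is written as the word $\hat v$ consisting of the marker $2$ followed by its coordinates in a fixed order.

Write a \emph{phase} $t\in\mathbb Z_{3K}$ as $jK+r$, with $j\in\mathbb Z_3$ and $0\le r<K$. A vector of phase $t$ is one of the form $(1-\frac rK)e_{j,a}+\frac rKe_{j+1,b}$. Let $w$ be a row of length $n$, with $G(w)$ defined if $r>0$. Define the \emph{block}
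\[
B(w,t)=3\,\hat v_1\cdots\hat v_n,\qquad
v_i=\Bigl(1-\frac rK\Bigr)e_{j,w_i}+\frac rK\,e_{j+1,G(w)_i},
\]
where the second term is absent if $r=0$. The block determines $w$ and $t$. Its \emph{level} is $\ell(B)=K\hgt(w)-r\ge0$.

Since $\hgt(G(w))=\hgt(w)-1$, phase and level can be read from either track. If track $j$ of a block $B$ has amplitude $A>0$ and carries the row $w$, then for some integer $z$ with $|z|=K(1-A)$,
\begin{equation}\label{eq:track}
\operatorname{phase}(B)\equiv jK+z\pmod{3K},\qquad\ell(B)=K\hgt(w)-z .
\end{equation}

For $e\in\{0,1\}$, let $L_e$ consist of the words $B_0\cdots B_N4^\omega$ in which $B_i$ is any block of phase $i$ modulo $3K$, and $N\equiv e\pmod{3K}$. Membership is given by conditions on the beginning of the word and on factors of bounded length, together with the occurrence of $4$. So we can compute LTL formulas $\varphi$ and $\neg\gamma$ defining $L_0$ and $L_1$.

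\smallskip\noindent\textbf{Claim 1} One can compute $\chi$ with $\varphi\models_{1/5}\chi\models_{1/5}\gamma$.

Let $R_t$ be the set of tuples within $1/5$ of a vector of phase $t$. Call a position a \emph{start} if its letter is within $1/5$ of $3$. Let $\chi$ say that the starts form a finite sequence $x_0<\dots<x_N$ with $3K\mid N$, and that $\sigma[x_i+2,x_i+2+|\Lambda|)\in R_{i\bmod3K}$ for each $i$. This holds within $1/5$ of $L_0$ and fails within $1/5$ of $L_1$.

To see that $\chi$ is definable, consider two vectors $v,v'$ of some phases with $d(v,v')\le2/5$. Some track $j$ has amplitude at least $1/2$ in $v$, and so positive amplitude in $v'$. Write the phases as $jK+z$ and $jK+z'$, as in~\eqref{eq:track}. If $zz'\ge0$, then $|z-z'|\le2K/5$. If $zz'<0$, the other tracks of $v$ and $v'$ are different, so $|z|,|z'|\le2K/5$. In both cases the phases are less than $K$ apart.

Hence no tuple lies in all $R_t$ for $t$ in a coset of a nontrivial subgroup of $\mathbb Z_{3K}$. As in Example~\ref{ex:tube}, the condition on the sequence of tuples is counter-free, and so first-order. Relativize it to the starts and translate it into LTL. These steps are effective~\cite{DG08}.

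\smallskip\noindent\textbf{Claim 2} If heights are unbounded, then $\varphi\nvdash_{1/K}\gamma$.

Given $k$, choose a multiple $N\ge2^k$ of $3K$ and a row $w$ with $K\hgt(w)>N$. Put $B_i=B(G^{\lfloor i/K\rfloor}(w),i\bmod3K)$ for $0\le i\le N+1$. These blocks have equal length, and $d(B_i,B_{i+1})\le1/K$. Lemma~\ref{lem:slip} relates $B_0\cdots B_N4^\omega\in L_0$ to $B_0\cdots B_{N+1}4^\omega\in L_1$. Apply Lemma~\ref{lem:game}.

\smallskip
From now on suppose that all heights are at most $n_0$. Call blocks $B,B'$ \emph{compatible} if their \emph{shift} $\ell(B)-\ell(B')$ satisfies
\[
\ell(B)-\ell(B')\equiv\operatorname{phase}(B')-\operatorname{phase}(B)\pmod{3K},
\qquad|\ell(B)-\ell(B')|<\tfrac32K .
\]
The shift of compatible blocks is determined by the difference of their phases.

\smallskip\noindent\textbf{Claim 3} There is $k_1$ such that $B\approx_{k_1}^{2/5}B'$ implies that $B,B'$ are compatible.

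The condition $\hgt(w)\ge j$ is first-order. It says that $w$ has at least $j+1$ nonblank letters and that $G^j$ is defined on each nonblank factor of length $j+1$. So for some $k_0\ge1$, rows that are equivalent in the ordinary $k_0$-round Ehrenfeucht--Fra\"iss\'e game have equal height. Put $k_1=k_0+|\Lambda|+1$.

Let track $j$ have amplitude at least $1/2$ in $B$ and carry $w$. If Spoiler plays $k_0$ rounds on markers $2$, Duplicator must answer on markers $2$. The vectors following two paired markers are within $2/5$ of each other. Otherwise Spoiler would walk through their coordinates, with one round to spare for exposing a skipped position. Hence track $j$ has positive amplitude in $B'$ and carries a row $w'$ that is $k_0$-equivalent to $w$. So $\hgt(w')=\hgt(w)$. Now~\eqref{eq:track}, with $|z|\le K/2$ and $|z'|<K$, gives compatibility.

\smallskip\noindent\textbf{Claim 4} If heights are bounded, then $\varphi\vdash_{2/5}\gamma$.

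By Lemma~\ref{lem:game}, it suffices that Spoiler win on all $\sigma\in L_0$ and $\sigma'\in L_1$ in a bounded number of rounds. He plays on markers $3$, which pairs blocks with blocks. If incompatible blocks are ever paired, he wins inside them in $k_1+1$ further rounds. The extra round refutes an answer beyond the block, by choosing an intervening marker $3$ or $4$. So assume that all paired blocks are compatible.

Spoiler begins with the first and last blocks of $\sigma'$. Duplicator must answer with the first and last blocks of $\sigma$, or lose in one more round. These pairs have shifts $0$ and $1$.

In general, suppose that there are two pairs with different shifts. Let $X$ and $X'$ be the sets of levels of the blocks strictly between them in $\sigma$ and in $\sigma'$. They are not both empty, for then the two pairs would have the same phase difference. If just one is empty, Spoiler wins in one round. Otherwise put $\mu=\max X-\max X'$. One of the two shifts differs from $\mu$. By symmetry, let it be the shift $s$ of the left pair.

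If $s<\mu$, Spoiler chooses in $\sigma$ the leftmost block of level $\max X$ between the pairs. The answer has level at most $\max X'$, so the new shift is at least $\mu$. If $s>\mu$, he chooses in $\sigma'$ the leftmost such block of level $\max X'$, and the new shift is at most $\mu$. In both cases the left pair and the new pair have different shifts, and $|X|+|X'|$ has decreased. Initially $|X|+|X'|\le2(Kn_0+1)$, which proves the claim.

\smallskip
By Claims 1, 2 and 4, an algorithm distinguishing the two cases would decide whether heights are bounded. The supremum in the theorem is positive on all these instances, by Theorem~\ref{th:main}. It is at least $2/5$ in one case and at most $1/K$ in the other, and $K$ is arbitrary.
\qed\end{proof}

\section{Application to temporal logical control}\label{sec:control}

The design method proposed in~\cite{ZZ12} builds a finite abstraction, enforces a positive formula on it, and concludes the loosened formula for the control system. Theorem~\ref{th:main} tells us which specifications this method can establish with some precision in reserve, when $\mathbf R$ and arbitrary regions are allowed.

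\begin{corollary}
Let $q$ be a state that, for every $\varepsilon>0$, is related by $\sim_\varepsilon$ to a state of some finite system. For an LTL formula $\gamma$, the following are equivalent.

(1) There are $\delta>0$ and LTL formulas $\varphi,\chi$ such that $q$ enforces $\varphi$ and $\varphi\models_\delta\chi\models_\delta\gamma$.

(2) There are $\varepsilon>0$, a state $\hat q\sim_\varepsilon q$ of a finite system, and a positive LTL formula $\alpha$ such that $\hat q$ enforces $\alpha$ and $Tr_{2\varepsilon}(\alpha)\models\gamma$.

\noindent Given (1), one may take $\varepsilon=\delta/3^{D(\chi)+1}$, and one formula $\alpha$ serves for all abstractions of that precision.
\end{corollary}

\begin{proof}
Assume (1). Theorem~\ref{th:main} gives a positive $\theta$ with $\varphi\models\theta$ and $Tr_{3\varepsilon}(\theta)\models\gamma$. Put $\alpha=Tr_\varepsilon(\theta)$. Every $\hat q\sim_\varepsilon q$ enforces $\alpha$, and $Tr_{2\varepsilon}(\alpha)\models\gamma$ by~\eqref{eq:regions}.

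Assume (2). Then $q$ enforces $\varphi=Tr_\varepsilon(\alpha)$, and $Tr_\varepsilon(\varphi)\models\gamma$. So $\varphi\vdash_\varepsilon\gamma$, and Theorem~\ref{th:main}(2) applies.
\qed\end{proof}

\section{Conclusion}\label{sec:conclusion}

For LTL specifications in discrete time, loosening derives, at some precision, exactly the composites of two valid transfers. Over semilinear regions this property is decidable and a sufficient precision can be computed, while the best precision cannot be approximated within any constant factor.

Two questions are not settled here. We do not know whether the exponential dependence on $D(\chi)$ is necessary. Nor do we know whether Theorem~\ref{th:main} extends to specifications with nested strategy quantifiers. Our proof perturbs a trace with knowledge of its future, whereas in a branching system one perturbation of a state must serve all its continuations.

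\end{document}
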